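\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The first shock in removing the self-overlap correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

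\begin{abstract}
Subtracting half of the variance from the Hamiltonian of a convex spin glass makes the self-overlap concentrate for every bounded spin distribution. We ask by how much the coefficient $\frac12$ can be lowered before the self-overlap develops a jump for some spin distribution on the unit ball. We answer this for scalar mixed models without a linear term, as the inverse temperature $\beta$ tends to infinity. The amount is $(1+o(1))/(2\log^2\beta)$ if the mixture has a $2$-spin term. It is of order $\beta^{-2(p-2)/(p(p-1))}(\log\beta)^{-1/(p-1)}$ if the lowest degree is $p\ge3$. The examples also show that, for nontrivial convex vector models without a linear term, no coefficient below $\frac12$ excludes jumps at all temperatures.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{chen}, Chen computes the free energy of a convex vector spin glass in two steps. First, half of the variance is subtracted from the Hamiltonian, and the limit becomes a Parisi infimum. This correction is then undone by running a Hamilton--Jacobi equation from $t=0$ to $t=\frac12$.

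At $t=0$, the limit is differentiable in the field conjugate to the self-overlap, and the self-overlap concentrates \cite{chen.self}. This holds at every temperature and for every bounded spin distribution. At $t=\frac12$, differentiability can fail \cite{mourrat.color}. We locate the first time at which it can fail, which measures how much of the correction is superfluous.

\subsection*{Setting and main results}

Let $P_1$ be a probability measure on the unit ball of $\R^D$ and let $P_N=P_1^{\otimes N}$. We write $\S^D$ for the symmetric $D\times D$ matrices, $\S^D_+$ for the positive semi-definite ones, and a dot for the entrywise inner product. Let $(H_N(\sigma))_{\sigma\in\R^{D\times N}}$ be centered Gaussian processes with
\[
\E H_N(\sigma)H_N(\sigma')=N\xi\Big(\frac{\sigma\sigma'^\intercal}{N}\Big),\qquad \xi=\beta^2\xi_0 .
\]
Throughout, $\xi_0$ is an everywhere absolutely convergent power series such that
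\begin{equation}\label{e.assume}
\xi_0(0)=0,\qquad \nabla\xi_0(0)=0,\qquad \xi_0\text{ is convex and not identically zero on }\S^D_+ .
\end{equation}
When $D=1$, the coefficients are nonnegative (see \cite[Lemma~2.1]{bchim}), so \eqref{e.assume} says that
\begin{equation}\label{e.mixture}
\xi_0(z)=\sum_{k\ge p}c_kz^k,\qquad p\ge2,\quad c_p>0,\quad c_k\ge0 .
\end{equation}

Let $R=\sigma\sigma^\intercal/N$ be the self-overlap. For $t\ge0$ and $x\in\S^D$, set
\[
\mathcal F_N(t,x)=\frac1N\E\log\int\exp\Big(H_N(\sigma)-\big(\tfrac12-t\big)N\xi(R)+Nx\cdot R\Big)\d P_N(\sigma),
\]
and let $\la\cdot\ra_{t,x}$ be the corresponding Gibbs measure. By \cite[Theorem~1.1 and Proposition~5.2]{chen} and \cite[Corollary~8.3]{cm}, $\mathcal F_N$ converges to the viscosity solution $f$ of
\[
\partial_tf-\xi(\nabla f)=0,\qquad f(0,\cdot)=\psi,
\]
where $\psi$ is given by the Parisi formula recalled in Section~\ref{s.pde}.

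A \emph{shock} at time $t$ is a point at which $f(t,\cdot)$ is not differentiable. Since $\nabla\mathcal F_N=\E\la R\ra_{t,x}$, a shock is a jump of the limiting self-overlap. Define
\[
t_*(\beta)=\inf\big\{t\ge0:\ \text{there is a shock at time $t$ for some $P_1$}\big\}.
\]

\begin{theorem}[First shock time]\label{t.main}
Let $D=1$ and let $\xi_0$ be as in \eqref{e.mixture}. As $\beta\to\infty$,
\begin{align*}
t_*(\beta)&=\frac{1+o(1)}{2\log^2\beta}&&\text{if }p=2,\\
t_*(\beta)&\asymp\beta^{-\frac{2(p-2)}{p(p-1)}}(\log\beta)^{-\frac1{p-1}}&&\text{if }p\ge3,
\end{align*}
where the implicit constants depend only on $\xi_0$.
\end{theorem}

For the Sherrington--Kirkpatrick interaction, the fraction of the correction that can be dropped for all $P_1$ is therefore $(1+o(1))/\log^2\beta$. Adding interactions of higher degree does not change this, not even the constant. The same time is the threshold for concentration that is stable under vanishing fields.

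\begin{proposition}\label{p.meaning}
Let $D=1$, let $\xi_0$ be as in \eqref{e.mixture}, and let $\beta>0$.
\begin{enumerate}
\item If $0\le t<t_*(\beta)$, then for every $P_1$ and every convergent sequence $x_N\to x$,
\[
\lim_{N\to\infty}\E\big\la|R-\partial_xf(t,x)|\big\ra_{t,x_N}=0 .
\]
\item If $t>t_*(\beta)$, then for some $P_1$ there is a shock at $(t,0)$, and there are $x_N\to0$ with
\[
\liminf_{N\to\infty}\E\big\la\big|R-\E\la R\ra_{t,x_N}\big|\big\ra_{t,x_N}>0 .
\]
\end{enumerate}
\end{proposition}

For vector spins, we obtain that the coefficient $\frac12$ is optimal.

\begin{theorem}[Optimality of the correction]\label{t.vector}
Let $D\ge1$ and assume \eqref{e.assume}. Then $t_*(\beta)\le(1+o(1))/(2\log^2\beta)$ as $\beta\to\infty$. For each fixed $t>0$ and all large $\beta$, some $P_1$ produces a shock at $(t,0)$.
\end{theorem}

We do not prove a matching lower bound when $D\ge2$, and we do not identify the constant in Theorem~\ref{t.main} when $p\ge3$.

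\subsection*{Related works}

The correction comes from Mourrat's Hamilton--Jacobi approach \cite{mourrat.parisi}. Its removal along an equation is due to Mourrat and Panchenko \cite{mp} for $D=1$ and to Chen \cite{chen} in general. The corrected free energy has since been identified without convexity \cite{bchim}.

The differentiability of $\psi$ in \cite{chen.self} rests on a bound of order one for the second derivative of the Parisi functional in $x$. That bound gives $t_*(\beta)\ge c\beta^{-2}$. I know of no better earlier estimate that is uniform in $P_1$. Differentiability of the corrected free energy is also used in \cite{ci} to obtain large deviation principles, as we do in Section~\ref{s.shock}.

Earlier work on jumps concerns particular spin distributions. For the uncorrected three-state model of Ghatak and Sherrington \cite{gs}, a first-order transition is described by the replica method; see \cite{cl}. Mourrat \cite{mourrat.color} proved that the uncorrected Potts spin glass breaks color symmetry when there are at least $58$ colors. Closest to our question, Chen \cite{chen.color} studied the critical value of the parameter $t$ for the Potts distribution. Here the spin distribution is arbitrary, and the object is the size of the threshold.

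Several tools below are borrowed. The diffusion attached to the Parisi PDE, its control interpretation, and the first-order conditions are from \cite{ac.prop,ac.unique,jt}. Lemma~\ref{l.annealed} is a form of the high-temperature criterion of Chen, Handschy and Lerman \cite{chl}. The log-concave factor in the path density \eqref{e.girsanov} is used for concentration in \cite{ho,bchim}, following \cite{al}.

\subsection*{Comments on the proof}

The time $t_*$ is the reciprocal of the largest possible value of $\xi''(\psi')\psi''$. Suppose that $p=2$. In the annealed phase, $\psi''$ is the variance of $\sigma^2$, so we look for an annealed model with a large fourth moment. We use a density proportional to $\beta^{-2}|\sigma|^{-5}$, up to a logarithm. Each dyadic scale contributes about $\beta^{-2}\log\beta$ to the fourth moment, and there are about $\log\beta$ scales.

The main work is to show that no other $P_1$ does better, whatever its pattern of replica symmetry breaking. We compensate a change of $x$ by translating the Parisi measure. The remaining cost is a fourth cumulant, which we bound using the optimality of that measure.

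\subsection*{Organization of the paper}

Section~\ref{s.shock} reduces the problem to the curvature of $\psi$, and Section~\ref{s.pde} collects facts on the Parisi PDE. The upper bounds on $t_*$ are proved in Section~\ref{s.upper}. Section~\ref{s.late} contains a martingale estimate, which is used for the lower bounds in Sections~\ref{s.lower} and~\ref{s.higher}.

Unless stated otherwise, $D=1$. From Section~\ref{s.pde} on, $\beta$ is large and $L=\log\beta$. Constants $C$ may depend on $\xi_0$, but never on $\beta$ or $P_1$. The letter $Z$ denotes a standard Gaussian variable, independent of everything else.

\section{Shocks and the curvature of the initial condition}\label{s.shock}

The function $\psi$ is convex, as a limit of convex functions. It is also an infimum of functions with second derivative at most $1$; see Section~\ref{s.pde}. Hence $\psi'$ exists and is $1$-Lipschitz. Set
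\[
S=\sup\ \xi''(\psi'(0))\,\psi''(0),
\]
where the supremum is over all $P_1$ for which $\psi''(0)$ exists. Tilting $P_1$ by $e^{x\sigma^2}$ translates $\psi$ and $f(t,\cdot)$ by $x$, up to an additive constant. Therefore $\xi''(\psi')\psi''\le S$ almost everywhere, for every $P_1$.

\begin{proposition}\label{p.S}
We have $t_*(\beta)=1/S$.
\end{proposition}

\begin{proof}[Proof of Propositions~\ref{p.meaning} and~\ref{p.S}]
By Gaussian concentration, almost surely $\frac1N\log\la e^{NyR}\ra_{0,0}\to\psi(y)-\psi(0)$ for all $y\in\R$. Let $\psi^*$ be the Legendre transform of $\psi$ on $\R$. Since $\psi$ is differentiable, the G\"artner--Ellis theorem and Varadhan's lemma \cite[Theorems~2.3.6 and~4.3.1]{dz} give
\[
f(t,x)=\max_{z\in[0,1]}\{xz+t\xi(z)-\psi^*(z)\}.
\]
Let $\cZ(t,x)$ be the compact set of maximizers. Its convex hull is the subdifferential of $f(t,\cdot)$ at $x$. The large deviation principle also gives
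\begin{equation}\label{e.ldp}
x_N\to x\quad\Longrightarrow\quad\E\la\operatorname{dist}(R,\cZ(t,x))\ra_{t,x_N}\to0 .
\end{equation}
If $z\in\cZ(t,x)$, then $y=x+t\xi'(z)$ is a subgradient of $\psi^*$ at $z$. Thus
\begin{equation}\label{e.char}
z=\psi'(y),\qquad x=y-t\xi'(\psi'(y)).
\end{equation}

Suppose that $tS<1$. The last expression is then strictly increasing in $y$, so $\cZ(t,x)$ is a single point. There is no shock, and \eqref{e.ldp} gives concentration.

Suppose that $tS>1$. Choose $P_1$ with $t\xi''(z_0)\psi''(0)>1$, where $z_0=\psi'(0)$. Since
\[
\psi^*(z_0+d)=\psi^*(z_0)+(1+o(1))\frac{d^2}{2\psi''(0)}\qquad\text{as }d\to0,
\]
the point $z_0$ belongs to no $\cZ(t,x)$. By \eqref{e.char} and $\psi''(0)>0$, the set $\cZ(t,x)$ lies below $z_0$ when $x$ is very negative and above $z_0$ when $x$ is very positive. So, for some $x$, the point $z_0$ is interior to the subdifferential of $f(t,\cdot)$ at $x$. This is a shock, and we move it to $x=0$ by tilting $P_1$. The functions $\mathcal F_N(t,\cdot)$ are smooth and convex, so there are $x_N\to0$ with $\E\la R\ra_{t,x_N}=z_0$ for large $N$. As $z_0\notin\cZ(t,0)$, \eqref{e.ldp} rules out concentration.
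\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.vector}, given Theorem~\ref{t.main}]
By \eqref{e.assume}, $\xi_0\ge0$ on $\S^D_+$. Every element of $\S^D_+$ is a convex combination of matrices in $\S^D_+$ of rank at most one. By convexity, there is thus a unit vector $v$ such that $z\mapsto\xi_0(zvv^\intercal)$ is not identically zero. This function is a scalar covariance, so it has the form \eqref{e.mixture}. If $P_1$ is supported on $\R v$, then $f(t,x)$ equals the free energy of this scalar model at $(t,v\cdot xv)$. Now apply Theorem~\ref{t.main} and Proposition~\ref{p.meaning}.
\end{proof}

\section{The Parisi PDE and near minimizers}\label{s.pde}

Let $r:[0,\infty)\to[0,\infty)$ be the inverse of $\xi'$. It is increasing and concave, with $r(0)=0$. The convex conjugate of $\xi$ on $[0,\infty)$ is $\xi^*(v)=\int_0^vr$.

Let $\mu$ be a finitely supported probability measure on $[0,\infty)$, and write $\zeta(u)=\mu([0,u])$. Define $\Phi(u,h)$ by
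\begin{align*}
&\partial_u\Phi+\tfrac12\big(\Phi''+\zeta(\Phi')^2\big)=0,\\
&\Phi(u,h)=\log\int e^{h\sigma+(x-u/2)\sigma^2}\d P_1(\sigma)\qquad\text{whenever }\zeta(u)=1,
\end{align*}
where primes on $\Phi$ are derivatives in $h$. The Parisi formula of \cite[Theorem~1.1]{chen} and \cite[Corollary~8.3]{cm} reads
\begin{equation}\label{e.parisi}
\psi(x)=\inf_\mu\sP(\mu,x),\qquad \sP(\mu,x)=\Phi(0,0)+\frac12\int\xi^*\d\mu .
\end{equation}
In the notation there, $\mu$ is the image of the Lebesgue measure on $[0,1]$ under $\xi'\circ\pi$. Step paths $\pi$ suffice by continuity.

We recall some standard facts. The cascade representation \cite[Theorem~2.9]{pan} provides, for each $(u,h)$, a random probability measure $\la\cdot\ra^{u,h}$ equivalent to $P_1$ with the following property:
\begin{equation}\label{e.cascade}
\text{replacing $P_1$ by $e^{A}P_1$ adds $\bE\log\la e^{A}\ra^{u,h}$ to $\Phi(u,h)$.}
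\end{equation}
Here $\bE$ averages over the cascade. The derivatives of $\Phi$ in $(h,x)$ are thus averaged cumulants, each bounded by an absolute constant. We have $0\le\partial_x^2\Phi\le\bE\la\sigma^4\ra^{u,h}\le1$ and
\begin{equation}\label{e.cumulants}
|\Phi'|\le1,\qquad0\le\Phi''\le1,\qquad|\Phi'''|\le2\Phi'',\qquad|\Phi''''|\le4\Phi''.
\end{equation}
If $P_1$ is a Dirac mass, then $\psi$ is affine. We exclude this case, so that $\Phi''>0$.

Take $x=0$. Let $W$ be a Brownian motion, with conditional expectations $\E_u$, and set
\[
\d X_u=\zeta(u)m_u\,\d u+\d W_u,\qquad X_0=0,\qquad m_u=\Phi'(u,X_u),\qquad V_u=\Phi''(u,X_u).
\]
It\^o's formula gives $\d m=V\d W$ and $\d V=-\zeta V^2\d u+\Phi'''\d W$. Writing $\Gamma(u)=\E m_u^2$ and $z=\Gamma(\infty)$, we obtain
\begin{equation}\label{e.V}
\Gamma'(u)=\E V_u^2,\qquad \E V_u\le\Big(\int_0^u\zeta\Big)^{-1},\qquad V_u=\E_u\int_u^\infty\zeta V^2 .
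\end{equation}
For a polynomial $A$, linearizing the PDE shows that $\bE\la A\ra^{u,X_u}$ is a martingale. For large $u$, the measure $\la\cdot\ra^{u,X_u}$ has mean $m_u$ and variance $V_u$, which tends to zero. Hence
\begin{equation}\label{e.terminal}
\bE\la A\ra^{u,X_u}=\E_uA(m_\infty),\qquad\text{and in particular}\quad\partial_x\sP(\mu,0)=z .
\end{equation}
Linearizing in $\zeta$ instead, and writing $G(v)=\int_0^v(r-\Gamma)$, we get
\begin{equation}\label{e.firstvar}
\frac{\d}{\d s}\Big|_{s=0}\sP\big((1-s)\mu+s\tilde\mu,0\big)=\frac12\int_0^\infty(\tilde\zeta-\zeta)(\Gamma-r)=\frac12\int G\,\d(\tilde\mu-\mu).
\end{equation}

\begin{lemma}\label{l.near}
For every $\eta\in(0,\beta^{-10})$, there is a finitely supported $\mu$ on $[0,\xi'(1)]$ with $\sP(\mu,0)\le\psi(0)+\eta$ such that, for every atom $a$ of $\mu$ and every $v\ge0$,
\begin{gather}
|\Gamma(a)-r(a)|\le\eta,\label{e.opt1}\\
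\int_0^v\big(\Gamma(a+u)-\Gamma(a)\big)\d u\le\int_0^v\big(r(a+u)-r(a)\big)\d u+\eta(1+v),\label{e.opt2}\\
\Gamma(a+v)-\Gamma(a)\le2\big(r(a+v)-r(a)\big)+\eta.\label{e.opt3}
\end{gather}
\end{lemma}

\begin{proof}
On $[\xi'(1),\infty)$ we have $r\ge1\ge\Gamma$. By \eqref{e.firstvar}, the infimum in \eqref{e.parisi} can therefore be restricted to measures on $[0,\xi'(1)]$. Let $d=\xi'(1)/n$, and let $\mu$ minimize $\sP(\cdot,0)$ among measures on $\{0,d,\dots,nd\}$. Then $\sP(\mu,0)\to\psi(0)$ as $n\to\infty$. By \eqref{e.firstvar}, every atom $a$ minimizes $G$ over all nonnegative multiples of $d$.

The oscillation of $G'=r-\Gamma$ on an interval of length $d$ is at most $\eta_0=r(d)+d$. Comparing $a$ with $a+d$ gives $G'(a)\ge-\eta_0$. If $a>0$, comparing with $a-d$ gives $G'(a)\le\eta_0$. If $a=0$, then $G'(a)=-\Gamma(0)\le0$. Since $G'\ge-1$, we also have $G\ge G(a)-d$ everywhere. This proves \eqref{e.opt1} and \eqref{e.opt2} with $\eta_0$ in place of $\eta$.

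Apply \eqref{e.opt2} at $2v$. As $\Gamma$ is increasing and $r$ is concave,
\[
v\big(\Gamma(a+v)-\Gamma(a)\big)\le2v\big(r(a+v)-r(a)\big)+\eta_0(1+2v).
\]
We use this for $v\ge\sqrt{\eta_0}$, and $\Gamma'\le1$ for smaller $v$. This gives \eqref{e.opt3} with error $3\sqrt{\eta_0}$. It remains to take $n$ large.
\end{proof}

Given such a $\mu$, call a number $K$ \emph{admissible} if, with an absolute constant $C$,
\begin{equation}\label{e.admissible}
\psi(\delta)\le\sP(\mu,0)+(z+\eta)\delta+\tfrac12K\delta^2+C\delta^3,\qquad\forall\delta\in[0,1].
\end{equation}

\begin{lemma}\label{l.reduce}
Let $S_0\ge0$. If for all $P_1$ and $\eta$ there is an admissible $K$ with $\xi''(z)K\le S_0$, then $S\le S_0$.
\end{lemma}

\begin{proof}
For every $x$, we have $\psi(0)+\psi'(0)x\le\sP(\mu,x)\le\psi(0)+\eta+zx+x^2/2$. Hence $|z-\psi'(0)|\le\sqrt{2\eta}$. We may assume that $\xi''(\psi'(0))>0$. Insert $K\le S_0/\xi''(z)$ in \eqref{e.admissible}, let $\eta\to0$, and then let $\delta\to0$.
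\end{proof}

\section{Upper bound via rare large spins}\label{s.upper}

In this section, $\sigma$ and $\sigma'$ are independent with law $P_1$. Let $\sD(v)$ be the relative entropy of the law of $\sqrt v\sigma+Z$ with respect to that of $Z$. Convexity of the relative entropy gives $\sD(v)\le v\E\sigma^2/2$.

\begin{lemma}\label{l.annealed}
If $\sD(v)\le\xi^*(v)/2$ for all $v\ge0$, then $\psi(0)=0$.
\end{lemma}

\begin{proof}
We mark the objects attached to $\mu=\delta_0$ by a superscript $0$. We have $\sP(\delta_0,0)=0$. By Girsanov's theorem, $X^0_v$ has density $e^{\Phi^0(v,\cdot)}$ with respect to the law of $W_v$, and so does $v\sigma+\sqrt vZ$. Therefore $\sD(v)=\E\Phi^0(v,X^0_v)=\frac12\int_0^v\Gamma^0$.

Let $\mu$ be supported in $[0,T]$, and set $Y_u=W_u+\int_0^u\zeta m^0$. The drift of $\Phi(u,Y_u)$ is $\zeta(m^0\Phi'-\frac12(\Phi')^2)\le\frac12\zeta(m^0)^2$. Hence
\[
\Phi(0,0)\ge\E\Phi(T,Y_T)-\frac12\int_0^T\zeta\Gamma^0 .
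\]
The function $\Phi(T,\cdot)=\Phi^0(T,\cdot)$ is convex and $m^0$ is a martingale, so
\[
\E\Phi(T,Y_T)\ge\E\Phi^0(T,X^0_T)-\E\Big[m^0_T\int_0^T(1-\zeta)m^0\Big]=\frac12\int_0^T\Gamma^0-\int_0^T(1-\zeta)\Gamma^0 .
\]
Thus $\Phi(0,0)\ge-\frac12\int_0^T(1-\zeta)\Gamma^0=-\int\sD\,\d\mu$, and $\sP(\mu,0)\ge0$.
\end{proof}

Suppose that the hypothesis of the lemma holds for the tilts of $P_1$ by $e^{x\sigma^2}$, for all small $|x|$. Then $\psi(x)=\log\E e^{x\sigma^2}$ near zero, and so
\begin{equation}\label{e.Slower}
S\ge\xi''(\E\sigma^2)\operatorname{Var}(\sigma^2).
\end{equation}

\begin{proposition}\label{p.ex2}
If $p=2$, then $S\ge(2-o(1))L^2$.
\end{proposition}

\begin{proof}
Set $B=\sqrt{\xi''(0)}$ and $\ell=\log B=L+O(1)$. Fix $\alpha\in(0,\frac12)$ and $A\in(0,4)$, and define
\[
g_A(s)=\frac{A\log(B^2s^4)}{B^2s^5}\,\one_{\{B^{\alpha-1/2}\le s\le1\}} .
\]
Its integral tends to zero. Consider any symmetric $P_1$ such that, apart from an atom at zero, $|\sigma|$ has a density bounded by $g_A$. We claim that $\sD\le\xi^*/2$ for large $\beta$, uniformly over such $P_1$. In this proof, constants may depend on $\alpha$.

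Since $\log(B^2s^4)\le2\ell$, we have
\[
\P(|\sigma|>s)\le\frac{2\ell}{B^2s^4},\qquad\E\sigma^2\le4\ell B^{-1-2\alpha}.
\]
Also, $\xi^*(v)=(1+o(1))v^2/(2B^2)$ uniformly for $v\le B$, and $\xi^*(v)/v$ is increasing. For $v\ge B^{1-\alpha}$, this gives $\xi^*(v)/v\ge B^{-1-\alpha}/3\ge\E\sigma^2$, which proves the claim in that range.

Let $0<v\le B^{1-\alpha}$, and put $w=v^2/B^2$, $\theta=\sqrt v\sigma$ and $\theta'=\sqrt v\sigma'$. It suffices to show that
\begin{equation}\label{e.KLgoal}
\sD(v)\le\big(A/16+o(1)\big)w
\end{equation}
uniformly in $v$. We have $\sD(v)=\E(\Lambda\log\Lambda)(Z)$, where $\Lambda(y)=\E e^{\theta y-\theta^2/2}$. Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_2$ is the contribution of the event $E=\{\theta^2>2\alpha\ell\}$. From $\P(|\theta|>s)\le2\ell w/s^4$, we get
\begin{equation}\label{e.rare}
\E\big[(1+|\theta|)\one_E\big]\le Cw/\sqrt\ell .
\end{equation}

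First, $\Lambda_1\log\Lambda\le\Lambda_1^2-\Lambda_1+\Lambda_2$. We use symmetry, the bound $\E\Lambda_1(Z)\ge(\E\Lambda_1(Z))^2$, and $\cosh y-1\le y^2e^{|y|}/2$ to get
\begin{align*}
\E(\Lambda_1\log\Lambda)(Z)&\le\E\big[(\cosh(\theta\theta')-1)\one_{\{\theta^2,\,\theta'^2\le2\alpha\ell\}}\big]+\P(E)\\
&\le\tfrac12v^2(\E\sigma^2)^2B^{2\alpha}+\P(E)=o(w).
\end{align*}

Second, $\E(\Lambda_2\log\Lambda)(Z)=\E[\one_E\log\Lambda(\theta+Z)]$. This vanishes if $v\le1$. For $v>1$, set $k=-\log(2\ell w)$, which lies in $[\alpha\ell,2\ell]$. Splitting at $|\theta|=1$ gives $\Lambda(y)\le e^{|y|}+e^{y^2/2-k}$. Hence
\[
\log\Lambda(y)\le\log2+|y|+(y^2/2-k)_+ ,
\]
and by \eqref{e.rare},
\[
\E(\Lambda_2\log\Lambda)(Z)\le\E(\theta^2/2-k)_++o(w).
\]
For $s\ge1$, the density of $|\theta|$ at $s$ is at most $Aws^{-5}\log(s^4/w)$. Substituting $s^2=2ky$, we find
\[
\E(\theta^2/2-k)_+\le\frac{Aw}{8k}\int_1^\infty\frac{y-1}{y^3}\big(k+C\log\ell+2\log y\big)\d y=\Big(\frac A{16}+o(1)\Big)w .
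\]
This proves \eqref{e.KLgoal} and the claim.

Now let the density of $|\sigma|$ be exactly $g_A$, with the remaining mass at zero. Small tilts have density at most $g_{A'}$, for a fixed $A'\in(A,4)$. So \eqref{e.Slower} applies. We have $\xi''(\E\sigma^2)\ge B^2$ and
\[
\E\sigma^4=\frac{A(1-4\alpha^2)\ell^2}{2B^2},\qquad(\E\sigma^2)^2=o(B^{-2}).
\]
Let $\beta\to\infty$, and then $A\to4$ and $\alpha\to0$.
\end{proof}

\begin{proposition}\label{p.ex3}
If $p\ge3$ and $\gamma=1/(p-1)$, then $S\ge C^{-1}\beta^{4/p}(L/\beta^2)^\gamma$.
\end{proposition}

\begin{proof}
There is $c_0>0$ such that $\xi^*(v)\ge c_0v\min\{1,(v/\beta^2)^\gamma\}$. Let $\sigma$ be symmetric, with $|\sigma|=1$ with probability $\rho$ and $|\sigma|=b$ otherwise. We take
\[
b^2=c\beta^{-2/p},\qquad\rho\le2c(L/\beta^2)^\gamma,
\]
for a small constant $c$. Note that $(vb^2)^{1+\gamma}=c^{1+\gamma}v(v/\beta^2)^\gamma$. We check that $\sD\le\xi^*/2$ in three ranges. We use Jensen's inequality in the form $\sD(v)\le\log\E\cosh(v\sigma\sigma')$, valid for any symmetric law.

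For $v\le L/p^2$ and large $\beta$, we have $vb^2\le1$ and $\rho e^{v/2}\le b^2$. Therefore
\[
\sD(v)\le\tfrac12v^2\big(\E\sigma^2e^{v\sigma^2/2}\big)^2\le5(vb^2)^{1+\gamma}.
\]
For $L/p^2\le v\le\beta^2$, convexity of the relative entropy gives
\[
\sD(v)\le\log\cosh(vb^2)+\rho v/2\le(vb^2)^{1+\gamma}+cp^{2\gamma}v(v/\beta^2)^\gamma .
\]
For $v\ge\beta^2$, we use $\sD(v)\le v(b^2+\rho)/2$. Each bound is at most $\xi^*(v)/2$ if $c$ is small and $\beta$ is large.

Tilting changes only $\rho$, so \eqref{e.Slower} applies with $\rho=c(L/\beta^2)^\gamma$. Finally, $\operatorname{Var}(\sigma^2)\ge\rho/2$ and $\xi''(\E\sigma^2)\ge\xi''(b^2)\ge C^{-1}\beta^{4/p}$.
\end{proof}

\section{Late moves of the magnetization}\label{s.late}

In this section, $P_1$ and $\mu$ are arbitrary. We show that $m$ is unlikely to move far once the clock $\tau(u)=\int_0^u\zeta^2$ is large. Let
\[
U_u=\E_u(m_\infty-m_u)^2=\E_u\int_u^\infty V^2\in[0,1].
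\]

\begin{lemma}\label{l.late}
For $u\ge0$ and $d\in(0,1]$,
\begin{equation}\label{e.tail}
\P\big(|m_\infty-m_u|>4d\big)\le\frac3d\,e^{-d^2\tau(u)/8}.
\end{equation}
Consequently, whenever $0<s\le\min\{\tau(u),\beta^2\}$,
\begin{equation}\label{e.VU}
\E[V_u^2U_u]\le C\,\Gamma'(u)\min\{1,L/s\}+C\beta^{-9}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be the interior of the convex hull of the support of $P_1$. The map $\Phi'(v,\cdot)$ is an increasing bijection from $\R$ onto $I$. This is clear for large $v$, and it extends to all $v$ because $|\partial_v\Phi|\le1$.

Fix $c\in I$ and set $g(v)=\min_h\{\Phi(v,h)-ch\}$. Evaluating the PDE at the minimizer gives $g'\le-\zeta c^2/2$. The process
\[
B_v=\Phi(v,X_v)-cX_v-g(v)
\]
is nonnegative and vanishes when $m_v=c$. Its martingale part is $\int(m-c)\d W$, and its drift is
\[
\tfrac12\zeta m^2-c\zeta m-g'\ge\tfrac12\zeta(m-c)^2 .
\]
It follows that
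\[
\exp\Big(-\frac12\zeta(v)B_v+\frac18\int_0^v\zeta^2(m-c)^2\Big)
\]
is a supermartingale with initial value at most $1$. Indeed, between jumps of $\zeta$, its relative drift is at most $(-\frac14+\frac18+\frac18)\zeta^2(m-c)^2=0$. At a jump of $\zeta$, it does not increase.

We may assume that $\tau(u)>0$. Let $\bar m=\tau(u)^{-1}\int_0^u\zeta^2m$. By Jensen's inequality, $\int_0^u\zeta^2(m-c)^2\ge\tau(u)(\bar m-c)^2$. The maximal inequality therefore gives
\[
\P\big(|\bar m-c|\ge d\ \text{ and }\ m_v=c\text{ for some }v\ge u\big)\le e^{-d^2\tau(u)/8}.
\]
If $|m_\infty-m_u|>4d$, then after time $u$ the continuous path $m$ visits a point of $d\mathbb Z\cap I$ at distance at least $d$ from $\bar m$. The set $d\mathbb Z\cap I$ has at most $3/d$ points, which proves \eqref{e.tail}.

If $s\le80L$, then \eqref{e.VU} follows from $U_u\le1$. Otherwise, take $d^2=80L/s\ge\beta^{-2}$. Since $V_u\le1$, we get $\E[V_u^2U_u]\le16d^2\Gamma'(u)+12\beta\cdot\beta^{-10}$.
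\end{proof}

\section{Lower bound via a shift of the Parisi measure}\label{s.lower}

\begin{proposition}\label{p.bound2}
If $p=2$, then $S\le(2+o(1))L^2$.
\end{proposition}

\begin{proof}
Let $\mu$ be given by Lemma~\ref{l.near}, and let $a$ be its smallest atom. Set $\eps=r'(a)=1/\xi''(r(a))$. Since $r(a)\le1$ and $c_2>0$, we have $\eps\asymp\beta^{-2}$. Fix $\kappa\in(1,2)$. Constants below may also depend on $\kappa$.

\smallskip
\textit{Step 1. An admissible $K$.}
Translate $\mu$ by $2\delta$ and take $x=\delta$. The two changes cancel in the terminal condition, so the new solution at time $a+2\delta$ is $\Phi(a,\cdot)$. Before that time, the PDE is the heat equation. Taylor's formula and the concavity of $r$ give
\begin{align*}
\psi(\delta)&\le\E\Phi\big(a,\sqrt{a+2\delta}\,Z\big)+\frac12\int\xi^*(q+2\delta)\d\mu(q)\\
&\le\sP(\mu,0)+\delta\Big(\E V_a+\int r\,\d\mu\Big)+\frac{\delta^2}2\big(\E\Phi''''(a,X_a)+2\eps\big)+C\delta^3 .
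\end{align*}
By \eqref{e.V}, $\E V_a=\int_a^\infty\zeta\Gamma'=z-\int\Gamma\d\mu$. Hence, by \eqref{e.opt1},
\[
K=\E\Phi''''(a,X_a)+2\eps
\]
is admissible.

From now on we measure time from $a$ in $\mu,\zeta,\Phi,X,m,V,\Gamma$, and we restart $W$ there. Thus $X_0$ is random and $0$ is an atom of $\mu$. For every atom $b$ and every $v\ge0$, \eqref{e.opt2} and \eqref{e.opt3} give
\begin{gather}
\int_0^v(v-u)\Gamma'(u)\d u\le\tfrac12\eps v^2+\eta(1+v),\label{e.c1}\\
\Gamma(b+v)-\Gamma(b)\le2\eps v+\eta.\label{e.c2}
\end{gather}

\smallskip
\textit{Step 2. Differentiation in the starting point.}
Write $\E^h$ for the expectation given $X_0=h$. We claim that, for $u>0$ and any bounded measurable $\varphi\ge0$,
\begin{equation}\label{e.score}
\partial_h^2\,\E^h\varphi(X_u)\le\E^h\Big[\varphi(X_u)\Big(\frac{W_u}u+\int_0^uk\zeta\,\d m\Big)^2\Big],\qquad k(v)=1-\frac vu .
\end{equation}
By Girsanov's theorem and the PDE, the density of $(X_v)_{v\le u}$ with respect to Brownian motion started at $h$ is
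\begin{equation}\label{e.girsanov}
\exp\Big(\int_0^u\zeta\,\d\big[\Phi(v,X_v)\big]\Big)=\exp\Big(\zeta(u)\Phi(u,X_u)-\int_{[0,u]}\Phi(v,X_v)\d\mu(v)\Big).
\end{equation}
Adding $yk$ to the path moves its starting point by $y$ and fixes its endpoint. The Cameron--Martin formula thus gives $\E^{h+y}\varphi(X_u)=\E^h[\varphi(X_u)e^{\Theta(y)}]$, where
\[
\Theta(y)=\frac{y(X_u-h)}u-\frac{y^2}{2u}-\int_{[0,u]}\big(\Phi(v,X_v+yk(v))-\Phi(v,X_v)\big)\d\mu(v).
\]
The function $\Theta$ is concave. Integrating $\d(k\zeta m)$ over $[0,u]$ shows that
\[
\Theta'(0)=\frac{X_u-h}u-\int_{[0,u]}km\,\d\mu=\frac{W_u}u+\int_0^uk\zeta\,\d m .
\]
Differentiating twice at $y=0$ proves \eqref{e.score}.

\smallskip
\textit{Step 3. Decomposition into time scales.}
Let $T=\eps^{-1/2}$ and $J=\lceil\log_\kappa T\rceil\le CL$. By \eqref{e.c2} with $b=0$, we can choose $u_j\in[\kappa^j,\kappa^{j+1}]$, for $0\le j\le J$, such that
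\begin{equation}\label{e.goodtimes}
\E V_{u_j}^2=\Gamma'(u_j)\le C\eps .
\end{equation}
In particular, $T\le u_J\le4T$. Define $Y_J=V_{u_J}$ and, for $j<J$,
\[
Y_j=\E_{u_j}\int_{u_j}^{u_{j+1}}\zeta V^2=V_{u_j}-\E_{u_j}V_{u_{j+1}} .
\]
Each $Y_j$ is a function of $X_{u_j}$, and $0\le Y_j\le V_{u_j}$. By \eqref{e.V},
\[
\Phi''(0,h)=\E^h\int_0^{u_0}\zeta V^2+\sum_{j=0}^J\E^hY_j .
\]

We differentiate twice in $h$ and average over $X_0$. On $[0,u_0]\subseteq[0,2]$, the first two derivatives of the flow $h\mapsto X_u$ are bounded by absolute constants. By \eqref{e.cumulants}, the first term then contributes at most $C\int_0^2\Gamma'\le C\eps$. For the other terms we use \eqref{e.score}. Setting
\[
M_j=\int_0^\infty k_j\zeta\,\d m,\qquad k_j(v)=(1-v/u_j)_+,
\]
we obtain
\begin{equation}\label{e.split}
K\le C\eps+\big(\sqrt{I_1}+\sqrt{I_2}\big)^2,\qquad I_1=\sum_{j=0}^J\frac{\E[Y_jW_{u_j}^2]}{u_j^2},\qquad I_2=\sum_{j=0}^J\E[Y_jM_j^2].
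\end{equation}

\smallskip
\textit{Step 4. The main term.}
For $\lambda\ge0$, we have $\E(Z^2-\lambda)_+^2\le8e^{-\lambda/2}$. The Cauchy--Schwarz inequality and \eqref{e.goodtimes} give
\[
\E[Y_jW_{u_j}^2/u_j]\le\lambda\E Y_j+C\sqrt\eps\,e^{-\lambda/4}.
\]
Choose $\lambda=4\log_+(T/u_j)$, so that $e^{-\lambda/4}\le u_j\sqrt\eps$. With $\omega(u)=4u^{-1}\log_+(T/u)$, the $j$-th term of $I_1$ is at most $\omega(u_j)\E Y_j+C\eps$. The function $\omega$ is convex and nonincreasing, and $\omega(u_J)=0$. Since $u_{j+1}\le\kappa^2u_j$,
\[
I_1\le\zeta(u_J)\int_1^\infty\omega(u/\kappa^2)\Gamma'(u)\d u+C\eps L .
\]

Let $\tilde\omega$ equal $\omega(\cdot/\kappa^2)$ on $[1,\infty)$, and extend it to $[0,1]$ by its tangent line at $1$. Then $\tilde\omega(u)=\int(v-u)_+\d\nu(v)$, for a positive measure $\nu$ on $[1,4T]$ of mass at most $CL$. Integrating \eqref{e.c1} against $\nu$ gives
\[
\int_0^\infty\tilde\omega\,\Gamma'\le\eps\int_0^\infty\tilde\omega+C\eta TL\le2\kappa^2\eps\log^2(\kappa^2T)+C\eps L .
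\]
As $\log T=L+O(1)$, we conclude that
\begin{equation}\label{e.I1}
I_1\le2\kappa^2\zeta(u_J)\,\eps L^2+C\eps L .
\end{equation}

\smallskip
\textit{Step 5. The martingale term.}
Let $Q=\int_0^{u_J}\zeta^2V^2$. The measure $\d(\zeta^2)$ is carried by the atoms of $\mu$. So \eqref{e.c2} gives, for every $u$,
\[
\int_0^u\zeta^2\Gamma'=\int_{[0,u]}\big(\Gamma(u)-\Gamma(b)\big)\d(\zeta^2)(b)\le2\eps\tau(u)+\eta .
\]
This inequality can be integrated by parts against any nonincreasing weight with values in $[0,1]$. Together with \eqref{e.VU}, it yields
\begin{align*}
\E Q^2&\le2\int_0^{u_J}\zeta^2\,\E[V^2U]\le C\int_0^{u_J}\min\{1,L/\tau\}\,\zeta^2\Gamma'+C\beta^{-8}\\
&\le C\eps\int_0^{4T}\min\{1,L/s\}\d s+C\beta^{-8}\le C\eps L^2 .
\end{align*}

Put $M_{-1}=0$ and $k_{-1}=0$. The functions $k_j-k_{j-1}$ are nonnegative, and their sum is at most $\one_{[0,u_J]}$. Hence the quadratic variations of the stochastic integrals $M_j-M_{j-1}$ add up to at most $Q$. By the Burkholder--Davis--Gundy inequality,
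\[
\max_j\E M_j^4+\sum_{j=0}^J\E(M_j-M_{j-1})^4\le C\E Q^2\le C\eps L^2 .
\]
Since $M_j$ is known at time $u_j$, summation by parts gives $I_2=\sum_j\E[V_{u_j}(M_j^2-M_{j-1}^2)]$. By \eqref{e.goodtimes} and H\"older's inequality,
\begin{equation}\label{e.I2}
I_2\le C\sqrt\eps\,\max_j\|M_j\|_4\sum_j\|M_j-M_{j-1}\|_4\le C\sqrt\eps\,L^{3/4}(\eps L^2)^{1/2}=C\eps L^{7/4}.
\end{equation}

\smallskip
\textit{Step 6. Conclusion.}
By \eqref{e.split}, \eqref{e.I1} and \eqref{e.I2},
\[
K\le2\kappa^2\zeta(u_J)\,\eps L^2+C\eps L^{15/8}.
\]
It remains to compare $\xi''(z)$ with $1/\eps$. By \eqref{e.opt1} and \eqref{e.c2}, $\Gamma(u_J)\le r(a)+C\sqrt\eps$. The function $\xi_0''$ is positive, nondecreasing and Lipschitz on $[0,1]$, so
\[
\eps\,\xi''(z)=\frac{\xi_0''(z)}{\xi_0''(r(a))}\le1+C\big(z-\Gamma(u_J)\big)+C\sqrt\eps .
\]
On the other hand, \eqref{e.V} and \eqref{e.goodtimes} give $\zeta(u_J)(z-\Gamma(u_J))\le\E V_{u_J}\le C\sqrt\eps$. Hence $\zeta(u_J)\,\eps\,\xi''(z)\le1+C\sqrt\eps$, and
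\[
\xi''(z)K\le2\kappa^2L^2+CL^{15/8}.
\]
We apply Lemma~\ref{l.reduce}, let $\beta\to\infty$, and then let $\kappa\to1$.
\end{proof}

\section{Models without a quadratic term}\label{s.higher}

When $p\ge3$, we have $r'(0)=\infty$, and translating the whole measure can be too costly. We translate only its upper half.

\begin{proposition}\label{p.bound3}
If $p\ge3$ and $\gamma=1/(p-1)$, then $S\le C\beta^{4/p}(L/\beta^2)^\gamma$.
\end{proposition}

\begin{proof}
Let $\mu$ be given by Lemma~\ref{l.near}, and let $a$ be its smallest atom with $\zeta(a)\ge\frac12$. Let $\mu_+\le\mu$ be the measure on $[a,\infty)$ with $\mu_+([a,u])=\zeta(u)-\frac12$. Set $M=\E(m_\infty-m_a)^4$. We will use
\[
r(v)\le C(v/\beta^2)^\gamma,\qquad r'(v)\le r(v)/v,\qquad\xi''(y)\asymp\beta^2y^{p-2}\quad\text{for }y\in[0,1].
\]

\smallskip
\textit{Step 1. Two admissible numbers.}
Leaving $\mu$ unchanged and using \eqref{e.terminal}, we see that $\E m_\infty^4$ is admissible. Hence so is
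\[
K_1=8M+8\Gamma(a).
\]
We show that $K_2=C(M+r'(a))$ is also admissible when $a>0$.

Translate $\mu_+$ by $4\delta$ and take $x=\delta$. Let $\Phi_\delta$ be the new solution. At time $a+4\delta$, it equals the old solution at time $a$ with $x=-\delta$. On $[a,a+4\delta)$, the new value of $\zeta$ is $\frac12$. By the Cole--Hopf formula and \eqref{e.cascade}, the difference $\Delta(h)=\Phi_\delta(a,h)-\Phi(a,h)$ is
\begin{equation}\label{e.Delta}
\Delta(h)=2\log\E\exp\Big(\frac12\bE\log\big\la e^{2\sqrt\delta Z\sigma-\delta\sigma^2}\big\ra^{a,h}\Big).
\end{equation}

We may replace $\sigma$ in \eqref{e.Delta} by $\tilde\sigma=\sigma-c$, where $c=\Phi'(a,h)$. Indeed,
\[
2\sqrt\delta Z\sigma-\delta\sigma^2=2\sqrt\delta Zc-\delta c^2+2\sqrt\delta(Z-\sqrt\delta c)\tilde\sigma-\delta\tilde\sigma^2,
\]
and the resulting factor $e^{\sqrt\delta Zc-\delta c^2/2}$ shifts the mean of $Z$ by $\sqrt\delta c$.

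The expression obtained is a smooth even function of $\sqrt\delta$. For $\delta\le1$, its first six derivatives are bounded by absolute constants. Thus $\Delta=\delta\Delta_1+\delta^2\Delta_2+O(\delta^3)$. By homogeneity, $\Delta_i$ is a universal linear combination of products of terms $\bE[\la\tilde\sigma^{j_1}\ra\cdots\la\tilde\sigma^{j_n}\ra]$, of total degree $2i$. H\"older's inequality and \eqref{e.terminal} give
\[
\E(\Delta_1^2+|\Delta_2|)(X_a)\le CM.
\]
Since $\bE\la\tilde\sigma\ra^{a,h}=0$, expanding to second order in $\sqrt\delta$ gives $\Delta_1(X_a)=2V_a-U_a$.

On $[0,a)$, the difference $w=\Phi_\delta-\Phi$ solves
\[
\partial_uw+\tfrac12w''+\zeta\Phi'w'+\tfrac12\zeta(w')^2=0 .
\]
As $\zeta\le1$, the process $e^{w(u,X_u)}$ is a submartingale. Therefore
\[
\Phi_\delta(0,0)-\Phi(0,0)\le\log\E e^{\Delta(X_a)}\le\delta\,\E(2V_a-U_a)+CM\delta^2+C\delta^3 .
\]
Here $\E(2V_a-U_a)=\int_a^\infty(2\zeta-1)\Gamma'=z-2\int\Gamma\d\mu_+$. The term $\frac12\int\xi^*\d\mu$ increases by at most $2\delta\int r\,\d\mu_++2\delta^2r'(a)$. By \eqref{e.opt1}, $K_2$ is admissible.

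\smallskip
\textit{Step 2. The fourth moment.}
Since $\zeta\ge\frac12$ on $[a,\infty)$, we have $\tau(a+v)\ge v/4$ and, by \eqref{e.V},
\begin{equation}\label{e.rest}
z-\Gamma(a+v)\le2\E V_{a+v}\le4/v .
\end{equation}
The Burkholder--Davis--Gundy inequality gives $M\le C\int_a^\infty\E[V^2U]$. We use \eqref{e.VU} up to time $a+\beta^2$, and \eqref{e.rest} afterwards. Integrating \eqref{e.opt3} against the nonincreasing weight $\min\{1,L/v\}$, we get
\[
M\le C\int_0^{\beta^2}\min\{1,L/v\}\,r'(a+v)\d v+C\beta^{-2}.
\]
Since $r'(a+v)\le\min\{r'(a),r'(v)\}$ and $\gamma<1$, it follows that
\begin{equation}\label{e.M}
M\le C\min\big\{L^2r'(a),\,(L/\beta^2)^\gamma\big\}+C\beta^{-2}.
\end{equation}

\smallskip
\textit{Step 3. Conclusion.}
Suppose first that $z\le2r(a)$. Then $a>0$, because $z>0$. Moreover, $\xi''(z)\le C\xi''(r(a))=C/r'(a)$. By \eqref{e.M}, $\xi''(z)K_2\le CL^2$, which is smaller than the claimed bound.

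Suppose now that $z>2r(a)$. By \eqref{e.opt1}, \eqref{e.opt3} and \eqref{e.rest}, for every $v>0$,
\[
z/2\le z-\Gamma(a)+\eta\le4/v+2r(v)+2\eta .
\]
Taking $v=\beta^{2/p}$ gives $z\le C\beta^{-2/p}$, and so $\xi''(z)\le C\beta^{4/p}$. If $a\le1$, then $\Gamma(a)\le r(1)+\eta$, and we use $K_1$. If $a>1$, then $r'(a)\le r(1)$, and we use $K_2$. In both cases, \eqref{e.M} provides an admissible $K\le C(L/\beta^2)^\gamma$. Lemma~\ref{l.reduce} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
By Proposition~\ref{p.S}, $t_*(\beta)=1/S$. For $p=2$, combine Propositions~\ref{p.ex2} and~\ref{p.bound2}. For $p\ge3$, combine Propositions~\ref{p.ex3} and~\ref{p.bound3}, and note that $\frac4p-\frac2{p-1}=\frac{2(p-2)}{p(p-1)}$.
\end{proof}

\end{document}
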